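# Repeated Prophet Inequalities With Prefix Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a learner that repeatedly opens $n$ boxes in a fixed order, accepts one value, and sees only the boxes it has opened. The values are independent, with arbitrary unknown distributions on $[0,1]$. The best known regret over $T$ rounds is $\sqrt T$ up to logarithmic factors, one of which depends on $n$, and it was left open whether this dependence can be removed. We show that the minimax regret is $\Theta(\sqrt T)$ for every $n\ge2$, with absolute constants and no logarithmic factor. The policy is efficient and does not know $T$. It treats the boxes as a cascade, in which ordinary play supplies samples of the later stages. When the optimal rule supplies such samples at a positive rate and has a margin, a greedy policy achieves $O(1)$ regret, again uniformly in $n$.

**Index Terms:** prophet inequalities, optimal stopping, cascade bandits

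## I. Introduction

Many systems examine options one at a time and stop at the first acceptable one. An inference pipeline queries a sequence of models until an answer scores well enough, and a seller considers a sequence of offers. The best acceptance thresholds depend on distributions that must be learnt during operation. Stopping early hides the later options, so the thresholds also determine which data are collected.

The repeated prophet inequality problem models this situation. In each of $T$ rounds the learner opens $n$ boxes in a fixed order. It must accept or discard each value immediately, and it observes the prefix of boxes that it opened. Regret is measured against the optimal stopping rule for the true distributions.

Gatmiry et al. [2] obtained regret $\tilde O(n^3\sqrt T)$ when only the reward is observed, and gave an $\Omega(\sqrt T)$ lower bound. With prefix feedback, the upper bound was reduced to $\tilde O(n\sqrt T)$ in [3] and to $\tilde O(\sqrt{nT})$ in [4]. Wider classes of problems with this kind of feedback are treated in [5], [6]. The closest work is that of Wang [7], whose bound matches $\sqrt T$ up to logarithmic factors and depends logarithmically on $n$. That paper asks whether one can have a bound independent of $n$ while keeping the $\sqrt T$ rate. To our knowledge, the best available bound independent of $n$ is $O(T^{2/3})$, obtained by explore-then-commit from the sample complexity result of Jin et al. [8].

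Our starting point is the analysis of cascading bandits by Sri Prakash, Karamchandani and Moharir [1]. They use the fact that a stage of a cascade is sampled whenever the stages ahead of it stay silent. Ordinary play then yields samples at a linear rate, and a policy that keeps updating has constant regret. A stopping rule is also a cascade, but its rate of free samples can be zero or exponentially small in $n$. We therefore control this rate. We construct a nearly greedy cascade that reaches every box with probability at least a fixed power of the probability with which any near-optimal rule reaches it.

We use three further ideas from the literature. The backward martingale for empirical thresholds is from [8]. The induction over phases, in which a rule's estimation error is bounded by its own suboptimality, follows work on contextual bandits [9], [10]. Our calibration step resembles the Benjamini–Hochberg procedure [11], and its analysis follows the stopping-time view of [12].

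Our contributions are as follows. We first adapt the argument of [1] to obtain constant regret, uniformly in $n$, on instances with free exploration and a margin (Theorem 2). Our main result (Theorem 3) removes both conditions and gives regret at most $C\sqrt T$ on every instance, for an absolute constant $C$. This answers the question of [7], and it also removes the logarithmic factors in $T$. The known lower bound (Theorem 4) shows that the rate is exact. We do not optimise the constants.

## II. Problem Setup

In round $t$, box $i\in[n]$ holds a value $X_i(t)\in[0,1]$ drawn from an unknown distribution $D_i$. Values are independent across boxes and rounds. We drop $t$ when discussing a single round.

A *stopping rule* $\pi$ is a possibly randomised stopping time $\tau\in\{1,\dots,n+1\}$. The learner observes $X_1,\dots,X_{\min(\tau,n)}$ and earns $X_\tau$. The value $\tau=n+1$ means that every box was passed, and $X_{n+1}=0$. A learner that is required to accept box $n$ gets the same feedback and at least the same reward, so our upper bounds cover that convention too. A *full round* is one in which the learner deliberately opens every box.

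Define the reward, suboptimality gap and reach probabilities of a rule by
$$r(\pi)=\mathbb E X_\tau,\qquad \Delta(\pi)=\sup_{\pi'}r(\pi')-r(\pi),\qquad u_i(\pi)=\mathbb P(\tau\ge i).$$
A policy chooses a rule $\pi_t$ in round $t$ from its past observations. Its regret is
$$\mathcal R(T)=\sum_{t=1}^T\mathbb E\,\Delta(\pi_t).$$

A *value vector* is a vector $v\in[0,1]^{n+1}$ with $v_{n+1}=0$. The *toll* at box $i$ is $c_i=(X_i-v_{i+1})^+$, the apparent loss from passing that box. The *greedy rule* $\pi_v$ accepts the first box with a positive toll. Treating $v$ as fixed, define
$$\xi_i=\mathbb E\max(X_i,v_{i+1})-v_i,\qquad e_v(\pi)=\sum_{i=1}^n u_i(\pi)\,\xi_i,$$
$$G_v(\pi)=\mathbb E\Big[\sum_{i<\tau}c_i+\mathbf 1\{\tau\le n\}(v_{\tau+1}-X_\tau)^+\Big].$$
Thus $G_v(\pi)\ge0$ is the gap of $\pi$ as judged by $v$, and $G_v(\pi_v)=0$.

Throughout, $C$ denotes an absolute constant that may change between occurrences. We use the Chernoff bounds
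$$\mathbb P(B\le\lambda/2)\le e^{-\lambda/8},\qquad \mathbb P(B\ge2\lambda)\le e^{-\lambda/8}\tag{1}$$
for a binomial variable $B$ with mean $\lambda$. We also use the usual stack representation. The observations have the same law if each box has its own i.i.d. sequence of values and reveals the next one whenever it is opened.

## III. Results

We first describe the optimal static rule and the estimation of its thresholds. We then analyse two policies, Greedy and Soft Cascade, and finish with the lower bound. Proofs not given here are in the Appendix.

### A. Static Optimal Policy

The following is a form of classical backward induction [13].

**Theorem 1.** *For every value vector $v$ and rule $\pi$,*
$$r(\pi)=v_1+e_v(\pi)-G_v(\pi).\tag{2}$$
*In particular, let $V_{n+1}=0$ and $V_i=\mathbb E\max(X_i,V_{i+1})$. Then $\pi^*=\pi_V$ is optimal and $r(\pi^*)=V_1$.*

**Remark 1.** The residual $\xi_i$ enters (2) with weight $u_i(\pi)$. This is also the probability that $\pi$ obtains a sample of box $i$.

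### B. Estimating the Thresholds

We measure the quality of a value vector by
$$\theta(v)=\sup_\pi\Big(|e_v(\pi)|-\tfrac12\Delta(\pi)\Big).$$
This quantity is continuous in $v$, and taking $\pi=\pi^*$ shows that it is nonnegative. The vector $v^0=(1,\dots,1,0)$ has $\xi_i=0$ for $i<n$, so $\theta(v^0)\le1$.

**Lemma 1.** *For all $v$ and $\pi$,*
$$G_v(\pi)\le\tfrac32\Delta(\pi)+2\theta(v),\qquad \Delta(\pi)\le2G_v(\pi)+4\theta(v).$$

Given $m_i$ samples $X_{i,1},\dots,X_{i,m_i}$ of each box $i$, *empirical backward induction* returns the value vector
$$v_{n+1}=0,\qquad v_i=\frac1{m_i}\sum_{s=1}^{m_i}\max(X_{i,s},v_{i+1}).\tag{3}$$

**Lemma 2.** *Let the sample sizes be deterministic, let all samples be independent, and let $\xi$ be the residuals of (3). Let $I$ be an interval of boxes on which $m_i=m$, and put*
$$W_I=\sqrt m\,\max_{J}\Big|\sum_{i\in J}\xi_i\Big|,$$
*where $J$ ranges over subintervals of $I$.*

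*(a) For $z\ge0$, $\mathbb P(W_I>4z+4)\le2e^{-z}$. Hence $\mathbb EW_I^4\le C$.*

*(b) If $J\subseteq I$ is an interval with first element $a$, and $(u_i)_{i\in J}$ is nonnegative and nonincreasing, then $|\sum_{i\in J}u_i\xi_i|\le u_aW_I/\sqrt m$.*

### C. Greedy

Algorithm 1 relies on free samples. It forces a full round only when those samples fall behind a slow schedule.

> **Algorithm 1: Greedy**
>
> In round $t$, let $N$ be the number of earlier rounds that opened box $n$.
>
> 1. If $N<\sqrt t$, play a full round.
> 2. Otherwise let $m$ be the largest power of two not exceeding $N$. Compute $v$ by (3) from the first $m$ values seen at each box, and play $\pi_v$.

**Theorem 2.** *Suppose that $\bar\mu=u_n(\pi^*)>0$, and that for some $\delta\in(0,1]$ we have $\mathbb P(|X_i-V_{i+1}|\le\delta)=0$ for all $i<n$. Then Algorithm 1 satisfies*
$$\mathcal R(T)\le C(\delta^{-4}+\bar\mu^{-2})\quad\text{for all }T.$$

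A general instance need not satisfy either condition. Raising every threshold by a small $\varepsilon$ in order to explore does not solve the problem. If the values are deterministic and decrease from $1$ in steps smaller than $\varepsilon$, the raised thresholds pass up almost the entire reward. The next policy limits the total toll along the cascade instead.

### D. Soft Cascade

Fix $\kappa=5/6$. Given a value vector $v$ and *temperatures* $b_1,\dots,b_n>0$, the *soft rule* $\sigma$ passes box $i$ with probability $e^{-c_i/b_i}$ and otherwise accepts it. Write
$$f_i(b)=\mathbb Ee^{-c_i/b},\qquad Q_1=1,\qquad Q_{i+1}=Q_if_i(b_i).$$
Then $Q_i=u_i(\sigma)>0$.

We want $b_i$ to be of order $\varepsilon Q_{i+1}^{-\kappa}$, so that the rule tolerates larger tolls where few rounds arrive. The probabilities $Q_i$ are unknown and themselves depend on the temperatures. Algorithm 2 therefore simulates the cascade on a small number of fully observed rounds. At each box it lowers the temperature until it is consistent with the number of survivors.

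> **Algorithm 2: Soft Cascade**
>
> Start with $v=v^0$. In phase $k=1,2,\dots$, set $M=2^k$, $\varepsilon=1/M$ and $\gamma=8k/M$. For $r=0,\dots,M$, put $q(r)=r/M+\gamma$ and $b(r)=\varepsilon\,q(r)^{-\kappa}$.
>
> 1. **Calibrate.** Play $M$ full rounds. Let $c_{s,i}$ be the toll at box $i$ in the $s$-th of them, and draw independent standard exponential variables $E_{s,i}$. Set $A_1=[M]$ and $q_1=1+\gamma$. For $i=1,\dots,n$, set
> $$A_i(r)=\{s\in A_i:c_{s,i}\le b(r)E_{s,i}\},\qquad r_i=\min\{r:|A_i(r)|\le r\},$$
> $$A_{i+1}=A_i(r_i),\qquad b_i=b(r_i),\qquad q_{i+1}=q(r_i).$$
> 2. **Fix sample sizes.** If $q_i\ge32\gamma$, let $m_i$ be the largest power of two not exceeding $M^2q_i/32$. Otherwise let $m_i=M$.
> 3. **Play.** Play $M$ more full rounds, followed by $M^2$ rounds of the soft rule.
> 4. **Update.** If every box $i$ was opened at least $m_i$ times in Step 3, recompute $v$ by (3) from the first $m_i$ of those values. Otherwise reset $v=v^0$.

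Since $r_{i+1}\le|A_{i+1}|\le r_i\le M$, both $(q_i)$ and $(m_i)$ are nonincreasing. Each $r_i$ can be found by sorting, so a phase takes $O(nM^2)$ operations.

**Theorem 3.** *There is an absolute constant $C$ such that, for all $n$, all distributions $D_1,\dots,D_n$ on $[0,1]$ and all $T\ge1$, Algorithm 2 satisfies*
$$\mathcal R(T)\le C\sqrt T.$$

*Proof.* Let $\theta_k$ be the value of $\theta(v)$ at the start of phase $k$, and put $x_k=2^k\,\mathbb E\theta_k$. We have $x_1\le2$, and Lemma 6 below gives $x_{k+1}\le x_k/2+C$. Hence $\mathbb E\theta_k\le C2^{-k}$ for all $k$.

Consider phase $k$ and the event $\mathcal E$ of Lemma 5. On $\mathcal E$ we have $b_i\le4\varepsilon Q_{i+1}^{-\kappa}$, so Lemma 3 gives $G_v(\sigma)\le24\varepsilon$. Lemma 1 then gives $\Delta(\sigma)\le48\varepsilon+4\theta_k$.

The event $\mathcal E$ fails with probability at most $4\varepsilon$, and no round costs more than $1$. The expected regret of the phase is therefore at most
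$$2M+M^2\big(52\varepsilon+4\,\mathbb E\theta_k\big)\le C2^k.$$
Phase $k$ starts by round $T$ only if $4^{k-1}\le T$. Summing over these phases proves the claim. ∎

The first two lemmas describe the soft rule, and hold for any value vector. One bounds the cost of its exploration. The other shows that it samples every box that a rule with a small toll is likely to reach.

**Lemma 3.** *If $b_i\le BQ_{i+1}^{-\kappa}$ for all $i$, then $G_v(\sigma)\le B/(1-\kappa)$.*

**Lemma 4.** *Let $\gamma\ge0$, $B>0$ and $\bar Q_i=Q_i+\gamma$. If $b_i\ge B\bar Q_{i+1}^{-\kappa}$ for all $i$, then for every rule $\pi$ and every box $j$,*
$$u_j(\pi)\le\bar Q_j^{\,\kappa}\big(1+G_v(\pi)/B\big).$$

The next two lemmas concern one phase of Algorithm 2. They are conditional on everything before that phase, and $\bar Q_j=Q_j+\gamma$ uses the value of $\gamma$ in that phase.

**Lemma 5.** *The event*
$$\mathcal E=\{\bar Q_j/4\le q_j\le8\bar Q_j\ \text{ for all }j\le n+1\}$$
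*is determined by Step 1 and has probability at least $1-4\varepsilon$.*

**Lemma 6.** *If the phase starts with $v$ and ends with $v'$, then*
$$\mathbb E\,\theta(v')\le\tfrac14\theta(v)+C\varepsilon.$$

**Remark 2.** The exponent $\kappa$ is constrained on both sides. We need $\kappa<1$ to sum the tolls over all scales of the reach probability. We need $\kappa>1/2$, with some room, to sum the estimation errors over those scales. Both sums then converge, which is why no logarithm appears.

### E. Lower Bound

The following bound is known [2]. We include the short proof for completeness.

**Theorem 4.** *For every $n\ge2$, $T\ge1$ and policy, some instance has $\mathcal R(T)\ge\sqrt T/32$. This holds even if all values are revealed after each round.*

*Proof.* Let $a=1/(8\sqrt T)$. Take $X_1=1/2$, let $X_2$ be Bernoulli with mean $1/2+a$ or $1/2-a$, and let the remaining boxes hold $0$. Accepting box 1 costs $a$ in the first instance. Passing it costs at least $a$ in the second.

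The relative entropy between the two laws of the history is at most $16a^2T=1/4$. By Pinsker's inequality, the probabilities of these two mistakes sum to at least $1/2$ in every round. One of the instances therefore has regret at least $aT/4$. ∎

Theorems 3 and 4 show that the minimax regret is $\Theta(\sqrt T)$, uniformly over $n\ge2$.

## IV. Appendix

### Proof of Theorem 1

For $i\le n$, on the event $\{\tau\ge i\}$ we have
$$\mathbf 1\{\tau=i\}X_i+\mathbf 1\{\tau>i\}v_{i+1}=\max(X_i,v_{i+1})-\mathbf 1\{\tau>i\}c_i-\mathbf 1\{\tau=i\}(v_{i+1}-X_i)^+.$$
Subtract $v_i$, multiply by $\mathbf 1\{\tau\ge i\}$ and sum over $i$. The left side telescopes to $X_\tau-v_1$. Since $\{\tau\ge i\}$ is independent of $X_i$, taking expectations gives (2).

For $v=V$ all residuals vanish. Thus $r(\pi)=V_1-G_V(\pi)\le V_1$, with equality for $\pi_V$. ∎

### Proof of Lemma 1

By (2),
$$G_v(\pi)-\Delta(\pi)=(v_1-V_1)+e_v(\pi).\tag{4}$$
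Taking $\pi=\pi_v$ gives $v_1-V_1=-\Delta(\pi_v)-e_v(\pi_v)\le\theta(v)$. Taking $\pi=\pi^*$ gives $V_1-v_1\le e_v(\pi^*)\le\theta(v)$.

Substituting into (4), every rule satisfies
$$|G_v(\pi)-\Delta(\pi)|\le2\theta(v)+\tfrac12\Delta(\pi).$$
Both claims follow. ∎

### Proof of Lemma 2

*(a)* Put $Y_i=v_i-v_{i+1}\ge0$, so that $\sum_iY_i\le1$. Condition on the samples of the boxes after $i$. Then $Y_i$ is an average of $m_i$ independent variables $(X_{i,s}-v_{i+1})^+\in[0,1]$. If $\mu_i$ denotes their conditional mean, then $\xi_i=\mu_i-Y_i$.

A variable $y\in[0,1]$ with mean $\mu$ satisfies $\mathbb Ee^{\lambda y}\le\exp((e^\lambda-1)\mu)$ for every real $\lambda$. Let $\ell$ be the last box of $I$. It follows that
$$\exp\Big(m\sum_{i=j}^{\ell}\big(\lambda Y_i-(e^\lambda-1)\mu_i\big)\Big)$$
is a nonnegative supermartingale as $j$ decreases through $I$, with initial value $1$.

Let $h=m^{-1/2}\le1$, and apply Ville's maximal inequality with $\lambda=h$ and with $\lambda=-h$. With probability at least $1-2e^{-z}$, for every $j\in I$, the sums $Y=\sum_{i=j}^\ell Y_i$ and $\mu=\sum_{i=j}^\ell\mu_i$ satisfy
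$$(e^h-1)(Y-\mu)\le zh^2+(e^h-1-h)Y\le(z+1)h^2,$$
$$(1-e^{-h})(\mu-Y)\le zh^2+(e^{-h}-1+h)Y\le(z+1)h^2.$$
Both $e^h-1$ and $1-e^{-h}$ are at least $h/2$, so $|\mu-Y|\le2(z+1)h$. A sum over a subinterval of $I$ is a difference of at most two such suffix sums. This proves (a).

*(b)* Replace the value of $u$ just after $J$ by $0$. Summation by parts gives
$$\sum_{i\in J}u_i\xi_i=\sum_{j\in J}(u_j-u_{j+1})\sum_{i=a}^j\xi_i.$$
The coefficients $u_j-u_{j+1}$ are nonnegative and sum to $u_a$. Each inner sum is at most $W_I/\sqrt m$ in absolute value. ∎

### Proof of Theorem 2

Let $v^{(m)}$ be computed by (3) from the first $m$ values seen at each box. Apply (2) to boxes $i,\dots,n$, once for the optimal rule and once for the greedy rule. Together with Lemma 2(b), this gives $|v^{(m)}_i-V_i|\le W_{[n]}/\sqrt m$ for every $i$.

Call $m$ *bad* if $\max_i|v^{(m)}_i-V_i|>\delta$. By Lemma 2(a),
$$\mathbb P(m\text{ is bad})\le2e^{1-\delta\sqrt m/4}.$$
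If $m$ is not bad, the margin condition implies that $\pi_{v^{(m)}}$ and $\pi^*$ agree almost surely.

Let $\mathcal B_t$ be the event that some power of two $m\ge\sqrt t/2$ is bad. These events decrease with $t$, and
$$\sum_t\mathbb P(\mathcal B_t)\le\sum_{m=1,2,4,\dots}8m^2e^{1-\delta\sqrt m/4}\le C\delta^{-4}.$$
A greedy round $t$ has zero gap outside $\mathcal B_t$, so it remains to count the forced rounds.

As in [1], we count rounds that supply a free sample. Let $Z(s)=\mathbf 1\{X_i(s)\le V_{i+1}\text{ for all }i<n\}$. These variables are i.i.d. Bernoulli with mean $\bar\mu$. Outside $\mathcal B_{\lceil t/2\rceil}$, every round $s\in[\lceil t/2\rceil,t)$ with $Z(s)=1$ opens box $n$. Hence
$$\mathbb P(\text{round }t\text{ is forced})\le\mathbb P(\mathcal B_{\lceil t/2\rceil})+\mathbb P\big(\mathrm{Bin}(\lfloor t/2\rfloor,\bar\mu)<\sqrt t\big).$$
For $t\ge36/\bar\mu^2$, the binomial mean is at least $\bar\mu t/3\ge2\sqrt t$. By (1), the last term is then at most $e^{-\bar\mu t/24}$. Summing over $t$ completes the proof. ∎

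### Proof of Lemma 3

The soft rule accepts a box only when its toll is positive. Hence
$$G_v(\sigma)=\sum_iQ_i\,\mathbb E\big[c_ie^{-c_i/b_i}\big].$$
Put $y=e^{-c_i/b_i}$. Since $y\log(1/y)$ is concave,
$$\mathbb E\big[c_ie^{-c_i/b_i}\big]=b_i\,\mathbb E\big[y\log(1/y)\big]\le b_if_i(b_i)\log\frac1{f_i(b_i)}.$$
Using $Q_{i+1}=Q_if_i(b_i)$ and the hypothesis on $b_i$,
$$G_v(\sigma)\le B\sum_iQ_{i+1}^{1-\kappa}\log\frac{Q_i}{Q_{i+1}}\le B\sum_i\int_{Q_{i+1}}^{Q_i}x^{-\kappa}\,dx\le\frac B{1-\kappa}.\qquad∎$$

### Proof of Lemma 4

Write $u_i=u_i(\pi)$, and assume $u_j>0$, since otherwise there is nothing to prove. Let $L_i=\mathbb E[c_i\mathbf 1\{\tau>i\}]$, so that $\sum_iL_i\le G_v(\pi)$.

Fix $i<j$. The event $\{\tau\ge i\}$ is independent of $X_i$. By Jensen's inequality conditional on $\{\tau>i\}$,
$$u_if_i(b_i)=\mathbb E\big[\mathbf 1\{\tau\ge i\}e^{-c_i/b_i}\big]\ge\mathbb E\big[\mathbf 1\{\tau>i\}e^{-c_i/b_i}\big]\ge u_{i+1}\exp\Big(-\frac{L_i}{b_iu_{i+1}}\Big).$$

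Put $\rho_i=u_i/\bar Q_i$. Since $\bar Q_{i+1}/\bar Q_i\ge f_i(b_i)$, we obtain
$$\log\frac{\rho_{i+1}}{\rho_i}\le\frac{L_i}{b_iu_{i+1}}\le\frac{L_i\bar Q_{i+1}^{\,\kappa}}{Bu_{i+1}}=\frac{L_i}{B\rho_{i+1}^\kappa u_{i+1}^{1-\kappa}}.$$
The inequality $x-y\le x\log(x/y)$ holds for all $x,y>0$. Applying it to $\rho_{i+1}^\kappa$ and $\rho_i^\kappa$, and using $u_{i+1}\ge u_j$, gives
$$\rho_{i+1}^\kappa-\rho_i^\kappa\le\kappa\rho_{i+1}^\kappa\log\frac{\rho_{i+1}}{\rho_i}\le\frac{L_i}{Bu_j^{1-\kappa}}.$$

Sum over $i<j$, use $\rho_1\le1$, and multiply by $u_j^{1-\kappa}$. The result is
$$\frac{u_j}{\bar Q_j^{\,\kappa}}\le u_j^{1-\kappa}+\frac{G_v(\pi)}B\le1+\frac{G_v(\pi)}B.\qquad∎$$

### Proof of Lemma 5

*Reduction to uniform variables.* View the calibration as a sequence of steps $(i,r)$, with $i=1,\dots,n$ and $r=0,\dots,r_i$, in lexicographic order. Step $(i,r)$ reveals only the set $A_i(r)$. Use the conventions $A_i(-1)=A_i$ and $f_i(b(-1))=1$.

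The ratios $c_{s,i}/E_{s,i}$ are independent, and $\mathbb P(c_{s,i}/E_{s,i}\le b)=f_i(b)$ for $b>0$. Given the earlier steps, each member of $A_i(r-1)$ therefore remains in $A_i(r)$ independently, with probability $f_i(b(r))/f_i(b(r-1))$. The product of these probabilities up to and including step $(i,r)$ is
$$x(i,r)=Q_if_i(b(r)).$$
Both the identity of the next step and its value of $x$ are determined by the survivor counts so far.

Now take independent uniform variables $U_1,\dots,U_M$ on $[0,1]$. Run the same procedure, but let the survivors of step $(i,r)$ be the indices $s$ with $U_s\le x(i,r)$. Given the earlier steps, the current survivors are independent and uniform below the previous value of $x$. The counts thus have the same transition probabilities as before, and hence the same joint law.

We may therefore assume that
$$|A_i(r)|/M=F(x(i,r)),$$
where $F$ is the empirical distribution function of $U_1,\dots,U_M$.

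*A bound uniform in $x$.* Apply (1) at each point $x=2^l\gamma\le1$, for $l=0,1,\dots$. Since $M\gamma=8k$, we have $x/2\le F(x)\le2x$ at all these points, except with probability at most
$$2\sum_{l\ge0}e^{-2^lk}\le4e^{-k}\le4\varepsilon.$$
On this event, monotonicity of $F$ gives
$$\tfrac14(x+\gamma)\le F(x)+\gamma\le4(x+\gamma)\qquad\text{for all }x\in[0,1].\tag{5}$$

*Deducing $\mathcal E$.* We have $q_1=\bar Q_1$. For a box $i$, we have $x(i,r_i)=Q_{i+1}$ and $|A_i(r_i)|\le r_i$. Thus (5) gives $\bar Q_{i+1}/4\le q_{i+1}$.

If $r_i=0$, then $q_{i+1}=\gamma\le\bar Q_{i+1}$. Suppose instead that $r_i\ge1$, and put $x^+=x(i,r_i-1)$. Minimality of $r_i$ gives $|A_i(r_i-1)|\ge r_i$, so (5) yields
$$q_{i+1}\le4(x^++\gamma).$$

Let $p=b(r_i-1)/b(r_i)$, so that $1\le p\le1+1/(8k)$. Jensen's inequality gives $f_i(b(r_i))\ge f_i(b(r_i-1))^p$. Since $Q_i\le1$, it follows that
$$Q_{i+1}\ge(x^+)^p\ge(x^+)^{1+1/(8k)}.$$
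If $x^+\ge\gamma$, then $x^+\ge2^{-k}$, and so $Q_{i+1}\ge x^+/2$. Whether or not $x^+\ge\gamma$, we therefore have $x^++\gamma\le2\bar Q_{i+1}$. Hence $q_{i+1}\le8\bar Q_{i+1}$. ∎

### Proof of Lemma 6

Condition on Step 1, which fixes the temperatures, the sample sizes and the event $\mathcal E$. Use the stack representation for Step 3. Let $\tilde v$ be computed by (3) from the first $m_i$ entries of each stack, whether or not they are all observed. Lemma 2 applies to $\tilde v$, because the stacks are independent of Step 1.

Let $\mathcal S$ be the event that some box $i$ is opened fewer than $m_i$ times in Step 3. We have $v'=\tilde v$ outside $\mathcal S$ and $v'=v^0$ on $\mathcal S$. Hence
$$\theta(v')\le\theta(\tilde v)+\mathbf 1_{\mathcal S}.\tag{6}$$

Partition the boxes into the maximal intervals $I$ on which $m_i$ is constant. Let $m_I$ be that constant, and let $a_I$ be the first box of $I$. The numbers $m_I$ are distinct powers of two. Using $\gamma\le4$ and $M^2\gamma\ge8M$, each interval is of one of two types:

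- *Shallow:* $q_i\ge32\gamma$ and $M^2q_i/64<m_I\le M^2q_i/32$ for all $i\in I$. In this case $8M\le m_I\le M^2$.
- *Deep:* $q_i<32\gamma$ for all $i\in I$, and $m_I=M$. There is at most one such interval.

*Enough samples are collected.* The full rounds of Step 3 supply the deep interval. Assume $\mathcal E$, and let $j$ be the last box of a shallow interval $I$. Then $\bar Q_j\ge q_j/8\ge4\gamma$, so $Q_j\ge q_j/16$.

The number of soft rounds that open box $j$ is binomial, with mean $M^2Q_j\ge2m_I$. By (1), it is below $m_I$ with probability at most $e^{-m_I/4}$. Each of these rounds also opens the earlier boxes of $I$.

Summing over the shallow intervals bounds the conditional probability of $\mathcal S$ by $2e^{-2M}\le\varepsilon$. With Lemma 5, this gives
$$\mathbb P(\mathcal S)\le5\varepsilon.\tag{7}$$

*The error outside $\mathcal E$.* By Lemma 2(b), every rule $\pi$ satisfies
$$|e_{\tilde v}(\pi)|\le\sum_Iu_{a_I}(\pi)\frac{W_I}{\sqrt{m_I}}.\tag{8}$$
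In particular, $\theta(\tilde v)\le\sum_IW_I/\sqrt{m_I}$. The conditional expectation of this sum is at most $C$, because the $m_I$ are distinct powers of two. Therefore
$$\mathbb E\big[\theta(\tilde v)\mathbf 1_{\mathcal E^c}\big]\le C\varepsilon.\tag{9}$$

*The error on $\mathcal E$.* On this event $b_i\ge(\varepsilon/8)\bar Q_{i+1}^{-\kappa}$. Fix a rule $\pi$ and put $H=1+G_v(\pi)/\varepsilon$. Lemma 4 and the bound $\bar Q_j\le4q_j$ give $u_j(\pi)\le32Hq_j^{5/6}$. Since $u_j(\pi)\le1$,
$$u_j(\pi)\le u_j(\pi)^{3/4}\le(32H)^{3/4}q_j^{5/8}.$$
Substituting into (8) gives $|e_{\tilde v}(\pi)|\le\varepsilon H^{3/4}\Lambda$, where
$$\Lambda=32^{3/4}\sum_Iw_IW_I,\qquad w_I=\frac{q_{a_I}^{5/8}}{\varepsilon\sqrt{m_I}}.$$
Note that $\Lambda$ does not depend on $\pi$.

For a shallow interval, $w_I\le64^{5/8}(m_I/M^2)^{1/8}$, and these bounds are dominated by a convergent geometric series. For the deep interval, $w_I\le(256k)^{5/8}2^{-k/8}\le C$. Thus $\sum_Iw_I\le C$. By Lemma 2(a) and Minkowski's inequality, the conditional expectation of $\Lambda^4$ is at most $C$.

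The weighted arithmetic–geometric mean inequality gives
$$H^{3/4}\Lambda=(H/6)^{3/4}(216\Lambda^4)^{1/4}\le H/8+54\Lambda^4.$$
Combining this with Lemma 1, we obtain
$$|e_{\tilde v}(\pi)|\le\frac\varepsilon8+\frac{G_v(\pi)}8+54\varepsilon\Lambda^4\le\frac3{16}\Delta(\pi)+\frac{\theta(v)}4+\varepsilon\Big(\frac18+54\Lambda^4\Big).$$
This holds for all $\pi$ simultaneously. Subtracting $\Delta(\pi)/2$, taking the supremum over $\pi$ and then taking expectations gives
$$\mathbb E\big[\theta(\tilde v)\mathbf 1_{\mathcal E}\big]\le\tfrac14\theta(v)+C\varepsilon.\tag{10}$$

The lemma follows from (6), (7), (9) and (10). ∎
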